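\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\St}{\mathcal{P}}

\begin{document}
\title[Classifying signals with discontinuous invariants]{Classifying signals with discontinuous invariants: the number of measurements versus the number of pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a finite Abelian group acting unitarily on $\C^N$, $N\ge2$. Cahill, Contreras and Contreras Hip separate its orbits with a discontinuous transform into $\C^{3N+1}$ that is Lipschitz on signals with a common support. We show how far a transform of this kind can be compressed. The target can be lowered to $\C^N$, and at the same time the $2^N$ support classes can be replaced by $\lceil\log_2N\rceil+1$ locally closed pieces. No smaller target is possible. For some actions, the target $\C^N$ requires $\lfloor\log_2(N+1)\rfloor$ such pieces, even if only continuity is asked on each. More generally, with $t$ locally closed pieces the worst-case number of complex measurements is $N/(1-2^{-t})+O(\log N)$. The lower bounds come from iterated Steenrod operations. For cyclic translations of images with an even number $N$ of pixels, they show that $N$ measurements require at least as many locally closed pieces as there are ones in the binary expansion of $N$.
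\end{abstract}
\maketitle

\section{Introduction}

In many recognition tasks a signal matters only up to a symmetry, such as a shift in time or a translation of an image. A transform used for such a task should be invariant and stable, as in Mallat's scattering theory \cite{Mallat}. In finite dimensions one can also ask that it distinguish all orbits with few measurements. For a finite group $G$ acting on $\C^N$, the known continuous constructions use about $2N$ complex measurements. This is the case for polynomial invariants \cite{Dufresne}, for the Lipschitz transform of \cite{CCH1}, and for the more recent semialgebraic, max filtering and coorbit constructions \cite{DG,CIMP,BT}. Lower bounds for polynomial invariants are proved in \cite{DJ}. If a lower dimensional set of signals is discarded, about $N$ measurements suffice \cite{CCH2,DG}.

Cahill, Contreras and Contreras Hip \cite{CCH2} proposed a different compromise, which keeps every signal and gives up global continuity. To avoid high powers of the moduli, they apply invariant monomials of an Abelian group to the phases alone. Their transform $\Phi:\C^N\to\C^{3N+1}$ jumps when an entry vanishes, but it satisfies
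\begin{equation}\label{lip}
\|\Phi(x)-\Phi(y)\|\le C\min_{g\in G}\|x-gy\|
\end{equation}
whenever $x$ and $y$ have the same support. In their work the passage to phases costs $N$ extra measurements.

We show that discontinuity can instead save measurements, and we find the rate at which it does so. Allow the transform to be continuous on each of $t$ locally closed pieces, and let $\mu(N,t)$ be the least number of complex measurements that then suffices for every finite Abelian group. Our main result, Theorem \ref{trade}, gives
\[
\mu(N,t)=\frac{N}{1-2^{-t}}+O(\log N),
\]
uniformly in $t$. Thus one piece requires about $2N$ measurements, two require about $4N/3$, and three about $8N/7$. The target $\C^N$ is reached at $t=\log_2N+O(1)$. The following points explain the scope of these results.

\begin{itemize}
\item[1)] Our transforms satisfy \eqref{lip} on each piece. As in \cite{CCH2}, this is an upper Lipschitz bound only, and our constant depends on the action. The lower bounds assume only continuity on each piece.
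\item[2)] The conclusions of the main theorem of \cite{CCH2} hold with $N$ in place of $3N+1$. This is achieved by an explicit phase transform with $O(\log N)$ pieces, each a union of support classes (Theorem \ref{phase}).
\item[3)] The least number of locally closed pieces is a known measure of discontinuity, Hertling's \emph{level}; see \cite[Section 5.1]{Pauly}, where it is written $\operatorname{Lev}^2$. Support classes are locally closed. Some hypothesis of this kind is necessary (Proposition \ref{two}).
\item[4)] For $t=1$ our upper bound is known \cite{CIMP}, and our lower bound is the classical Stiefel--Whitney obstruction. To our knowledge both are new for $t\ge2$. The closest topological work we know is that of Berstein \cite{Berstein} and Hopkins \cite{Hopkins}, who count the \emph{open} sets embeddable in a Euclidean space that are needed to cover a manifold, and that of Adams et al.\ \cite{Adams}, who bound the size of the discontinuities of injective maps. Our pieces may be singular and of any dimension, so they have no characteristic classes. We use instead Thom's obstruction by Steenrod operations \cite{Thom}, once for each piece.
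\item[5)] The lower bounds in the formula for $\mu$ concern the worst action. For translations of images we obtain a bound that depends on the binary digits of the number of pixels (Theorem \ref{images}). It is optimal up to an additive constant for infinitely many sizes, and it is vacuous for powers of two.
\end{itemize}

Section 2 fixes notation and states the theorems. The transforms are built in Section 3, and the lower bounds are proved in Section 4. Section 5 contains a case in which the least number of pieces is found exactly, and the example mentioned in 3).

\section{Notation and main results}

Throughout, $N\ge2$ and $G$ is a finite group acting unitarily on $\C^N$. We write $x\sim y$ when $x$ and $y$ lie in one orbit. A map $\Phi$ is \emph{separating} if $\Phi(x)=\Phi(y)$ holds exactly when $x\sim y$. It is \emph{homogeneous} if $\Phi(\lambda x)=\lambda\Phi(x)$ for all $\lambda\ge0$. It is \emph{Lipschitz on} an invariant set $A$ if \eqref{lip} holds for some $C$ and all $x,y\in A$.

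When $G$ is Abelian we use orthonormal coordinates in which
\[
gx=(\chi_1(g)x_1,\dots,\chi_N(g)x_N)
\]
for characters $\chi_j$ of $G$. For translations these are the Fourier coordinates. The support of $x$ is $\{j:x_j\ne0\}$, and $z(x)$ denotes the number of zero entries of $x$. The result that we improve is the following.

\begin{theorem}[{\cite[Theorem 2.2]{CCH2}}]\label{source}
If $G$ is Abelian, there is a separating map $\C^N\to\C^{3N+1}$ of linear growth that is Lipschitz on the signals with any given support.
\end{theorem}

\begin{definition}
A set is \emph{locally closed} if it is the intersection of an open set and a closed set. The \emph{level} of a map $\Phi$ on $\C^N$ is the least $t$ such that $\C^N$ is a union of $t$ locally closed sets, to each of which $\Phi$ restricts continuously.
\end{definition}

The sets on which $z$ is constant show that a map as in Theorem \ref{source} has level at most $N+1$. We let $\mu(N,t)$ be the least $M$ such that every unitary action of a finite Abelian group on $\C^N$ has a separating map $\C^N\to\C^M$ of level at most $t$.

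\subsection{Main results}

\begin{theorem}\label{trade}
Let $t\ge1$ and $\kappa=\lfloor N/(2^t-1)\rfloor$. Then
\[
N+\kappa-2\lceil\log_2(\kappa+1)\rceil\ \le\ \mu(N,t)\ \le\ N+\Big\lceil\frac{N}{2^t-1}\Big\rceil .
\]
The upper bound is achieved for every finite group, Abelian or not, by a homogeneous map that is Lipschitz on each of $t$ invariant locally closed sets covering $\C^N$. The lower bound holds for a group of diagonal sign changes.
\end{theorem}

For the smallest possible target, we find the worst-case level to within two.

\begin{theorem}\label{square}
\leavevmode
\begin{itemize}
\item[(a)] If $G$ is Abelian, there is a homogeneous separating map $\C^N\to\C^N$ that is Lipschitz on each of $\lceil\log_2N\rceil+1$ invariant locally closed sets covering $\C^N$.
\item[(b)] For some action of $\Z_2$, every separating map $\C^N\to\C^N$ has level at least $\lfloor\log_2(N+1)\rfloor$.
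\item[(c)] If $M<N$, no separating map $\C^N\to\C^M$ has finite level.
\end{itemize}
\end{theorem}

At the cost of a constant factor in the number of pieces, the generic choices behind (a) can be avoided, and the pieces can be read from the support. Put $c_0=0$, $c_1=1$ and $c_{j+1}=\lceil 3c_j/2\rceil$ for $j\ge1$.

\begin{theorem}\label{phase}
If $G$ is Abelian, there is a homogeneous separating map $\C^N\to\C^N$ that is Lipschitz on each of the sets
\[
Z_j=\{x:c_j\le z(x)<c_{j+1}\}.
\]
At most $2+\log_{3/2}N$ of these sets are nonempty. In particular, Theorem \ref{source} holds with $N$ in place of $3N+1$.
\end{theorem}

In this map, as in \cite{CCH2}, the exponents that depend on $G$ are applied only to phases. Our last theorem concerns the action that arises in image processing.

\begin{theorem}\label{images}
Let $\Z_n\times\Z_m$ act on complex $n\times m$ images by cyclic translation, and suppose that $N=nm$ is even. The level of any separating map $\C^N\to\C^N$ is at least the number of ones in the binary expansion of $N$.
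\end{theorem}

For example, if $n=2^s-2$ and $m=2^s+2$ with $s\ge2$, then $N=4^s-4$, and the least possible level lies between $2s-2$ and $2s+1$.

\section{New piecewise Lipschitz transforms}

We construct a map for each piece and then move the images apart. We will use the inequality
\begin{equation}\label{elem}
\min\{\|v\|,\|w\|\}\,\Big\|\frac v{\|v\|}-\frac w{\|w\|}\Big\|\le2\|v-w\|\qquad(v,w\ne0).
\end{equation}
It shows that if $h$ is Lipschitz on a subset of the unit sphere, then its homogeneous extension $v\mapsto\|v\|h(v/\|v\|)$ is Lipschitz.

\begin{definition}
Let $A\subset\C^N$ be stable under $G$ and under multiplication by positive scalars. An invariant homogeneous Lipschitz map $f:\C^N\to\R^D$ is \emph{admissible for $A$} if it separates the orbits in $A$, it has no zero in $A\setminus\{0\}$, and $f(A)$ is not dense in $\R^D$.
\end{definition}

\begin{lemma}\label{glue}
Let $D\ge2$. If $\C^N$ is partitioned into finitely many sets $A_j$ with admissible maps $f_j$ into $\R^D$, then there is a homogeneous separating map $\Phi:\C^N\to\R^D$ that is Lipschitz on each $A_j$.
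\end{lemma}

\begin{proof}
The cone $f_j(A_j)$ misses an open cap of the unit sphere, so it lies in the cone over the complementary closed cap. Stereographic projection shows that any two closed caps with angular radii in $(0,\pi)$ are bi-Lipschitz homeomorphic. Send our caps in this way to pairwise disjoint ones, let $h_j$ be the homogeneous extensions, and put $\Phi=h_j\circ f_j$ on $A_j$. Each $h_j$ is injective and Lipschitz. Only $0$ is sent to $0$, so different pieces have disjoint images. Finally, $f_j$ satisfies \eqref{lip} because it is invariant and Lipschitz.
\end{proof}

\subsection{Phase Measurements}

Here $G$ is Abelian. Write $u_j(x)=x_j/|x_j|$ and $\rho_j(x)=|x_j|/\|x\|$, where these are defined. Let $S=\{i_1<\dots<i_s\}$ be a nonempty set of indices. For $1\le a\le s$, let $e_a\ge1$ be the least exponent for which $\chi_{i_a}^{e_a}$ belongs to the group generated by $\chi_{i_1},\dots,\chi_{i_{a-1}}$. Choose integers $e_{ab}$ so that
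\[
\theta_{S,a}=u_{i_a}^{e_a}\prod_{b<a}u_{i_b}^{e_{ab}}
\]
is invariant. These are the triangular invariants of Hubert and Labahn \cite{HL}, applied to phases. Invariants adapted to a support also appear in \cite{BDMWW}.

\begin{lemma}\label{tri}
Suppose that $x$ and $y$ have no zero entry in $S$, and that $\theta_{S,b}(x)=\theta_{S,b}(y)$ for all $b\le a$. Then some $g\in G$ satisfies $u_{i_b}(gx)=u_{i_b}(y)$ for all $b\le a$.
\end{lemma}

\begin{proof}
By induction we may assume that the first $a-1$ phases agree. Then $u_{i_a}(y)/u_{i_a}(x)$ is an $e_a$-th root of unity. Let $H$ be the common kernel of $\chi_{i_1},\dots,\chi_{i_{a-1}}$. These characters generate the group of all characters trivial on $H$, so $\chi_{i_a}|_H$ has order $e_a$. It therefore takes every $e_a$-th root of unity as a value, and we can choose $g\in H$.
\end{proof}

In \cite{CCH2} the phases are weighted by the smallest nonzero modulus, which is discontinuous. We replace it by the family of Lipschitz weights
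\[
\phi_S(x)=\max\Big\{0,\ \min_{j\in S}|x_j|-\max_{j\notin S}|x_j|\Big\},
\]
where an empty maximum is $0$. For a given $x$, at most one set of each size has positive weight, and all such sets lie in the support. If $x\ne0$, the support itself has positive weight. Define
\[
F_{S,a}=\phi_S\,(1+\rho_{i_a})\,\theta_{S,a},
\]
with the value $0$ where $\phi_S=0$. We also put $F_{S,a}=0$ if $a\notin\{1,\dots,|S|\}$.

\begin{lemma}\label{Flip}
Each $F_{S,a}$ is invariant, homogeneous and Lipschitz on $\C^N$.
\end{lemma}

\begin{proof}
Only the last property needs proof. Write $F_{S,a}=\phi_Sh$. Then $|h|\le2$, and $h$ is a Lipschitz function of $x/\|x\|$ and $(u_j)_{j\in S}$. Suppose that $\phi_S(x)\le\phi_S(y)$. We have
\[
|F_{S,a}(x)-F_{S,a}(y)|\le2|\phi_S(x)-\phi_S(y)|+\phi_S(x)|h(x)-h(y)|,
\]
where the last term is omitted if $\phi_S(x)=0$. Since $\phi_S(x)\le\min\{|x_j|,|y_j|\}$ for every $j\in S$, inequality \eqref{elem} bounds that term by a constant multiple of $\|x-y\|$.
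\end{proof}

\begin{proposition}\label{top}
For $S=\{1,\dots,N\}$, the map $(F_{S,a})_{a=1}^N$ into $\C^N$ is admissible for $Z_0=\{z=0\}$.
\end{proposition}

\begin{proof}
Let $x\in Z_0$ and $w_a=|F_{S,a}(x)|$. The number $\phi=\phi_S(x)$ lies in $(0,\min_aw_a)$ and solves $\sum_a(w_a/\phi-1)^2=1$. The left side is strictly decreasing on that interval. So the measurements determine $\phi$, then every $\rho_a$, and then $\|x\|=\phi/\min_a\rho_a$. Their phases determine those of $x$ up to $G$, by Lemma \ref{tri}. The image is not dense, since $\max_aw_a\le2\min_aw_a$.
\end{proof}

To treat many supports at once, we add their measurements after shifting the indices. The shift makes the system triangular, much as in the sums of monomials used for cyclic groups in \cite{Dufresne}.

\begin{proposition}\label{band}
Let $1\le c\le c'\le N-1$. There is a map into $\C^{N+2c'-3c+1}$ that is admissible for $\{c\le z\le c'\}\cup\{0\}$.
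\end{proposition}

\begin{proof}
Give the sets $S$ distinct labels $\omega_S$ on the right half of the unit circle. The measurements are
\begin{align*}
\Lambda_k&=\sum_{|S|=N-k}\phi_S\,\omega_S &&(c\le k\le c'),\\
B_l&=\sum_{k=c}^{c'}\ \sum_{|S|=N-k}F_{S,\,l-2(k-c)} &&(1\le l\le N+c'-2c).
\end{align*}
They are invariant, homogeneous and Lipschitz. The image is not dense because $\operatorname{Re}\Lambda_c\ge0$. If $c\le z(x)\le c'$, then $\Lambda_{z(x)}(x)\ne0$.

Suppose that $x,y\in\{c\le z\le c'\}$ have equal measurements. Each $\Lambda_k$ has at most one nonzero term, so $\phi_T(x)=\phi_T(y)$ whenever $N-c'\le|T|\le N-c$. The largest such $T$ of positive weight is the support. Hence $x$ and $y$ have the same support $S=\{i_1<\dots<i_{N-k}\}$.

We prove by induction on $a$ that $\rho_{i_a}$ and $\theta_{S,a}$ agree at $x$ and $y$. At both points,
\[
B_{a+2(k-c)}=F_{S,a}+\sum_{h=1}^{c'-k}\ \sum_{T\subset S,\ |T|=|S|-h}F_{T,a-2h}.
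\]
Consider a term of the double sum with $a-2h\ge1$. The first $a-2h$ elements of $T$ are among the first $a-h$ elements of $S$, and $a-h<a$. The induction hypothesis, Lemma \ref{tri} and the invariance of $\theta_{T,a-2h}$ show that this term agrees at $x$ and $y$. Therefore $F_{S,a}(x)=F_{S,a}(y)$. Since $\phi_S(x)=\phi_S(y)>0$, comparing moduli and phases completes the induction.

Finally $\|x\|=\phi_S(x)/\min_{j\in S}\rho_j(x)=\|y\|$. So $|x_j|=|y_j|$ for all $j$, and Lemma \ref{tri} gives $x\sim y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{phase}]
Use Proposition \ref{top} on $Z_0$. If $1\le c_j\le N-1$, use Proposition \ref{band} on $Z_j$, with $c=c_j$ and $c'=\min\{c_{j+1}-1,N-1\}$. Since $2c'<3c$, there are at most $N$ measurements, and we pad them with zeros. If $c_j=N$, then $Z_j=\{0\}$ and we use the zero map. Now apply Lemma \ref{glue}. The number of pieces is bounded as stated because $c_j\ge(3/2)^{j-1}$ for $j\ge1$. The growth is linear because on each piece $\|\Phi\|=\|f_j\|$, with $f_j$ Lipschitz and $f_j(0)=0$.
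\end{proof}

\subsection{Dimension Reduction in Stages}

Now $G$ is any finite group. We project generically, keep the projection away from its collisions, and start again on the set where collisions occur. The gap between the dimensions of the target and of the remaining set doubles at each stage. A single stage is the familiar count for sampling a union of subspaces \cite{LuDo}.

\begin{proposition}\label{stages}
Let $X\subset\C^N$ be an invariant finite union of real linear subspaces of dimension at most $k<D$. Let $t\ge1$ satisfy $D\le2^t(D-k)$. Then $X$ can be partitioned into $t$ locally closed sets, possibly empty, that have admissible maps into $\R^D$.
\end{proposition}

\begin{proof}
We start from a max filter bank \cite{CIMP}. Choose $L=(2N-1)|G|^2+1$ vectors $w_i\in\C^N$, any $2N$ of which are independent over $\R$, and put
\[
\Psi(x)=\Big(\max_{g\in G}\operatorname{Re}\langle gx,w_i\rangle\Big)_{i=1}^L .
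\]
This map is invariant, homogeneous and Lipschitz. If $\Psi(x)=\Psi(y)$, then by the pigeonhole principle one pair $g,h$ satisfies $\operatorname{Re}\langle gx-hy,w_i\rangle=0$ for $2N$ indices $i$. Thus $\Psi$ is separating. At each point it agrees with one of finitely many real linear maps. So $\Psi(X)$ lies in a finite union $K_0$ of subspaces of $\R^L$ of dimension at most $k$.

Put $k_j=D-2^j(D-k)$. Suppose that $K_j$ is the union of a finite family of subspaces of dimension at most $k_j$. Choose a generic linear map $\ell_j:\R^L\to\R^D$, so that it has maximal rank on $W+W'$ for all $W,W'$ in the family. In particular it is injective on each $W$. Call the pair $(W,W')$ \emph{large} if $\dim(W+W')>D$. For a large pair $\ell_jW+\ell_jW'=\R^D$, and hence
\[
\dim\big(W\cap\ell_j^{-1}(\ell_jW')\big)=\dim W+\dim W'-D\le2k_j-D=k_{j+1}.
\]
Let $K_{j+1}\subset K_j$ be the union of these subspaces over all large pairs. If $w\in W$ and $w'\in W'$ are distinct and $\ell_jw=\ell_jw'$, then $(W,W')$ is large and $w\in K_{j+1}$. So $\ell_j$ is injective on $K_j\setminus K_{j+1}$.

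Large pairs exist only if $k_{j+1}>0$. As $k_t\le0$, we get $K_t=\emptyset$. The sets
\[
A_j=X\cap\Psi^{-1}(K_j\setminus K_{j+1}),\qquad0\le j<t,
\]
are therefore invariant locally closed cones that partition $X$. The map $\ell_j\circ\Psi$ separates the orbits in $A_j$ and has no zero in $A_j\setminus\{0\}$. It sends $A_j$ into a finite union of proper subspaces of $\R^D$, so it is admissible.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{trade}]
Let $M=N+\lceil N/(2^t-1)\rceil$, so that $M\le2^t(M-N)$. Apply Proposition \ref{stages} with $X=\C^N$, $k=2N$ and $D=2M$, and then Lemma \ref{glue}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{square}(a)]
Use Proposition \ref{top} on $Z_0$. The complement of $Z_0$ is the union of the coordinate hyperplanes. Proposition \ref{stages} applies to it with $k=2N-2$, $D=2N$ and $t=\lceil\log_2N\rceil$. Lemma \ref{glue} finishes the proof.
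\end{proof}

\section{Lower Bounds for Finite Abelian Group Actions}

We first arrange the pieces of an arbitrary transform in a chain.

\begin{lemma}\label{chain}
If $\Phi$ is invariant and has level at most $t$, there are invariant closed sets $\C^N=X_0\supset X_1\supset\dots\supset X_t=\emptyset$ such that $\Phi$ restricts continuously to each $X_j\setminus X_{j+1}$.
\end{lemma}

\begin{proof}
Let $A_1,\dots,A_t$ be the locally closed sets in the definition of level. Put $J(x)=\{i:x\in\overline{A_i}\}$ and $C_j=\{x:|J(x)|>j\}$. The sets $C_j$ are closed, $C_0=\C^N$ and $C_t=\emptyset$. Let $x\in C_j\setminus C_{j+1}$, and choose $i$ with $x\in A_i$. Every $y\in C_j$ close to $x$ has $J(y)\subset J(x)$, and so $J(y)=J(x)$. Thus $y\in\overline{A_i}$. Since $A_i$ is open in its closure, $y\in A_i$ when $y$ is close enough. Hence $\Phi|_{C_j}$ is continuous at $x$.

Now let $X_0=\C^N$, and let $X_{j+1}$ be the closure of the set of discontinuities of $\Phi|_{X_j}$. These sets are invariant, and $X_j\subset C_j$ by induction.
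\end{proof}

\subsection{An Iterated Obstruction}

Fix a prime $p$. Our theorems use only $p=2$, but the argument is the same for all primes. Cohomology is singular, with coefficients in $\mathbb F_p$. We write
\[
\St^l:H^q\to H^{q+2l(p-1)}
\]
for the Steenrod powers, with $\St^l=\operatorname{Sq}^{2l}$ when $p=2$. These operations are natural for pairs of spaces, commute with suspension, and vanish on $H^q$ when $2l>q$; see \cite[Section 4.L]{Hatcher}.

For a locally closed set $A\subset\R^L$, put $H^*_A(\R^L)=H^*(O,O\setminus A)$, where $O$ is an open set containing $A$ as a closed subset. By excision this does not depend on $O$. The next lemma is a form of Thom's nonembedding criterion \cite{Thom}. We prove it with Klee's graph trick \cite{Klee}, which needs no regularity of $A$.

\begin{lemma}\label{thom}
Let $A\subset\R^L$ be locally closed, and let $f:A\to\R^D$ be continuous and injective. Then $\St^l$ vanishes on $H^q_A(\R^L)$ whenever $2l>q+D-L$.
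\end{lemma}

\begin{proof}
Suppose first that $f$ is a homeomorphism onto $B=f(A)$. Then $B$ is locally compact, and hence closed in some open set $O'\subset\R^D$. By Tietze's theorem, $f$ and $f^{-1}$ extend to continuous maps $\alpha:O\to\R^D$ and $\beta:O'\to\R^L$. Let $\Gamma$ be the graph of $f$. The homeomorphism $(x,y)\mapsto(x,y+\alpha(x))$ of $O\times\R^D$ carries $A\times\{0\}$ to $\Gamma$. The homeomorphism $(x,y)\mapsto(x+\beta(y),y)$ of $\R^L\times O'$ carries $\{0\}\times B$ to $\Gamma$. Together with suspension, they give isomorphisms
\[
H^q_A(\R^L)\cong H^{q+D}_\Gamma(\R^{L+D})\cong H^{q+D-L}_B(\R^D)
\]
that commute with $\St^l$. The operation vanishes on the last group.

In general, write $O$ as an increasing union of open sets $O_i$ with compact closure in $O$. The map $f$ embeds the compact set $A\cap\overline{O_i}$, and so it embeds $A\cap O_i$. For $v\in H^q_A(\R^L)$, the class $\St^lv$ therefore restricts to zero on each pair $(O_i,O_i\setminus A)$. Every relative cycle of $(O,O\setminus A)$ lies in one of these pairs. Since the coefficients form a field, $\St^lv=0$.
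\end{proof}

\begin{proposition}\label{descent}
Let $O\subset\R^L$ be open, and let $Y=Y_0\supset Y_1\supset\cdots$ be closed in $O$, with $Y_j=\emptyset$ for $j\ge t$. Suppose that each $Y_j\setminus Y_{j+1}$ has a continuous injection into $\R^D$. Let $I_j$ be the image of
\[
H^*(O,O\setminus Y_j)\to H^*(O,O\setminus Y).
\]
Then the $I_j$ are $H^*(O)$-submodules, $I_0=H^*(O,O\setminus Y)$, and $I_j=0$ for $j\ge t$. If $v\in I_j$ has degree $q$ and $2l>q+D-L$, then $\St^lv\in I_{j+1}$.
\end{proposition}

\begin{proof}
Only the last claim needs proof. The triple $(O,O\setminus Y_{j+1},O\setminus Y_j)$ gives an exact sequence
\[
H^*(O,O\setminus Y_{j+1})\to H^*(O,O\setminus Y_j)\to H^*_{Y_j\setminus Y_{j+1}}(\R^L).
\]
Lift $v$ to a class $\tilde v$ in the middle group. By Lemma \ref{thom}, $\St^l\tilde v$ maps to zero on the right, so it comes from the left.
\end{proof}

To rule out level $t$, it is thus enough to find a class that survives $t$ successive operations, each of which satisfies the degree condition.

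\subsection{Block Actions}

Let $G=\Z_p^r$ act on
\[
\C^N=\C^{b_0}\times\C^{b_1}\times\dots\times\C^{b_r},\qquad b_0\ge0,\quad b_1,\dots,b_r\ge1.
\]
We assume that the $i$-th factor of $G$ acts on $\C^{b_i}$ with no nonzero fixed vector, and trivially on the other blocks. Let $\Phi:\C^N\to\C^M$ be separating and of level at most $t$.

Consider the complex manifold
\[
Y=\C^{b_0}\times\prod_{i=1}^r(\C^{b_i}\setminus\{0\})/\Z_p .
\]
Embed it smoothly in some $\R^L$, with an open tubular neighborhood $O$, and identify $H^*(O)$ with $H^*(Y)$. The sets of Lemma \ref{chain} descend to closed subsets $Y_j$ of $Y$. The map $\Phi$ induces a continuous injection on each $Y_j\setminus Y_{j+1}$. So Proposition \ref{descent} applies with $D=2M$.

The space $Y$ is homotopy equivalent to a product of lens spaces of dimensions $2b_i-1$, which are real projective spaces when $p=2$. Let $\xi_i\in H^2(Y)$ be the first Chern class, modulo $p$, of the line bundle defined by a nontrivial character of the $i$-th factor of $G$. By the cohomology of lens spaces \cite[Example 3.41]{Hatcher} and the K\"unneth formula, these classes generate the ring
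\[
\mathbb F_p[\xi_1,\dots,\xi_r]/(\xi_1^{b_1},\dots,\xi_r^{b_r}).
\]
The normal bundle of $Y$ is orientable. Let $U\in H^{L-2N}(O,O\setminus Y)$ be its Thom class. By the Thom isomorphism, the classes
\[
v_k=\xi_1^{b_1-k_1}\cdots\xi_r^{b_r-k_r}\,U,\qquad k=(k_1,\dots,k_r),\quad1\le k_i\le b_i,
\]
are nonzero.

The total operation $\St=\sum_l\St^l$ multiplies the Thom class of an oriented bundle by a characteristic class. For odd $p$ this class is multiplicative under direct sums, and it equals $1+\eta^{p-1}$ for a complex line bundle with first Chern class $\eta$ \cite[Section 19]{MS}. The tangent bundle of $Y$ is a sum of $b_0$ trivial line bundles and, for each $i$, of $b_i$ line bundles whose Chern classes are of the form $e\xi_i$ with $e\in\mathbb F_p^\times$. Therefore
\[
\St U=U\prod_i(1+\xi_i^{p-1})^{-b_i},\qquad\St\xi_i=\xi_i(1+\xi_i^{p-1}).
\]
For $p=2$ the same formulas hold for the total square, with Stiefel--Whitney classes \cite[Section 8]{MS}; in particular the odd squares of $U$ and $\xi_i$ vanish. In both cases the Cartan formula gives
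\begin{equation}\label{action}
\St v_k=v_k\prod_{i=1}^r(1+\xi_i^{p-1})^{-k_i}.
\end{equation}
The degree of $v_k$ is $L-2N+2\sum_i(b_i-k_i)$. So Proposition \ref{descent} reads
\begin{equation}\label{rule}
v_k\in I_j\quad\text{and}\quad l>M-N+\sum_{i=1}^r(b_i-k_i)\quad\Longrightarrow\quad\St^lv_k\in I_{j+1}.
\end{equation}

\begin{proposition}\label{blocks}
In this setting, suppose that $b_i=Q_i-a_i$ for $1\le i\le r$, where $Q_i$ is a power of $p$ and $0\le p^ta_i<Q_i$. Then $M\ge N+a_1+\dots+a_r$.
\end{proposition}

\begin{proof}
Put $a=\sum_ia_i$. For $0\le j\le t$, let $v^{(j)}$ be the class $v_k$ with $k_i=Q_i-p^ja_i$. These indices lie in $[1,b_i]$, so $v^{(j)}\ne0$. Since $Q_i\ge b_i$, we have $(1+\xi_i^{p-1})^{Q_i}=1+\xi_i^{(p-1)Q_i}=1$. Thus \eqref{action} becomes
\[
\St v^{(j)}=v^{(j)}\prod_i(1+\xi_i^{p-1})^{p^ja_i}.
\]
Taking the term of highest degree gives
\[
\St^{p^ja}v^{(j)}=v^{(j+1)}\qquad(0\le j<t).
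\]
For $v^{(j)}$ the sum in \eqref{rule} is $(p^j-1)a$. If $M-N<a$, then $l=p^ja$ satisfies the inequality in \eqref{rule} for every $j$. Starting from $v^{(0)}\in I_0$, we obtain $v^{(t)}\in I_t=0$, a contradiction.
\end{proof}

\begin{proposition}\label{digits}
In the same setting, suppose that $r=1$ and $M=N$. Then $t$ is at least the number of digits equal to $p-1$ in the base $p$ expansion of $b_1$.
\end{proposition}

\begin{proof}
Write $b=b_1$ and $\xi=\xi_1$. Let $s_1<\dots<s_d$ be the positions of those digits, where we may assume $d\ge1$. Put $k_j=p^{s_j}\lfloor b/p^{s_j}\rfloor$. Then $1\le k_j\le b$, $b-k_j<p^{s_j}$, and $k_j/p^{s_j}\equiv-1\pmod p$. In $\mathbb F_p[[y]]$ we have
\[
(1+y)^{-k_j}=(1+y^{p^{s_j}})^{-k_j/p^{s_j}}=1+y^{p^{s_j}}+\cdots,
\]
so \eqref{action} gives $\St^{p^{s_j}}v_{k_j}=\xi^{(p-1)p^{s_j}}v_{k_j}$. If $j<d$, then $k_{j+1}\le k_j-(p-1)p^{s_j}$, so $v_{k_{j+1}}$ is this class times a power of $\xi$. By \eqref{rule} and the module property, $v_{k_j}\in I_{j-1}$ implies $v_{k_{j+1}}\in I_j$. Hence $0\ne v_{k_d}\in I_{d-1}$, which forces $t\ge d$.
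\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{trade}]
Let $\lambda=\lceil\log_2(\kappa+1)\rceil$, so that $\lambda\le\kappa<2^\lambda$. Write $\kappa-\lambda=2^{s_1}+\dots+2^{s_r}$ in binary, with $0\le r\le\lambda$. Take $p=2$ and
\[
Q_i=2^{t+s_i},\qquad a_i=2^{s_i}-1,\qquad b_i=Q_i-a_i=(2^t-1)2^{s_i}+1.
\]
Then $\sum_{i\ge1}b_i=(2^t-1)(\kappa-\lambda)+r\le(2^t-1)\kappa\le N$. Let $\Z_2^r$ change the signs of blocks of these sizes and fix the remaining coordinates. Since $2^ta_i<Q_i$, Proposition \ref{blocks} gives
\[
M-N\ge\kappa-\lambda-r\ge\kappa-2\lambda.\qedhere
\]
\end{proof}

For each $t$, the logarithmic loss disappears for infinitely many $N$. If $N=(2^t-1)2^s+1$, a single block and the upper bound give
\[
2^s-1\le\mu(N,t)-N\le2^s+1.
\]

\begin{proof}[Proof of Theorem \ref{square}(b) and (c)]
For (b), let $d=\lfloor\log_2(N+1)\rfloor$, and apply Proposition \ref{digits} with $p=2$ and $b_1=2^d-1$.

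For (c), note that in a finite cover of $\C^N$ some set is dense in a ball. If that set is locally closed, it has interior points. Choose one that is moved by every $g$ acting nontrivially. A small ball about it meets each orbit at most once, so $\Phi$ is continuous and injective there. Invariance of domain gives $M\ge N$.
\end{proof}

\subsection{The Case of Images}

\begin{proof}[Proof of Theorem \ref{images}]
Let $H$ be a subgroup of order two in $G=\Z_n\times\Z_m$. The indicator function $x_0$ of $H$ is an image whose stabilizer is exactly $H$. Choose $\varepsilon>0$ with $\|gx_0-x_0\|>2\varepsilon$ for all $g\notin H$. Two points of the open ball of radius $\varepsilon$ about $x_0$ are then $G$-equivalent exactly when they are $H$-equivalent. The map
\[
\psi(v)=x_0+\frac{\varepsilon v}{1+\|v\|}
\]
is an $H$-equivariant homeomorphism from $\C^N$ onto this ball. If $\Phi$ is separating for $G$ and has level $t$, then $\Phi\circ\psi$ is separating for $H$ and has level at most $t$.

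The generator of $H$ exchanges the pixels in pairs, so its eigenvalues $1$ and $-1$ both have multiplicity $N/2$. Proposition \ref{digits} applies with $p=2$ and $b_0=b_1=N/2$. The numbers $N/2$ and $N$ have equally many binary ones.
\end{proof}

We do not know whether the least level is unbounded when $N$ runs through the powers of two.

\section{Other Transforms with Fewer Pieces}

\subsection{An Exact Value for Sign Retrieval}

\begin{proposition}
Let $N=2^t-1$ with $t\ge2$, and let $G=\{\pm1\}$ act by scalars. The least level of a separating map $\C^N\to\C^N$ is exactly $t$.
\end{proposition}

\begin{proof}
The lower bound is Proposition \ref{digits}. For the upper bound, identify $x$ with the polynomial $x(\zeta)=\sum_ix_i\zeta^{i-1}$, and let $\nu(x)$ be its order of vanishing at $0$. For $0\le j<t$ put $d_j=2^j-1$ and $A_j=\{x:d_j\le\nu(x)\le2d_j\}$. After adding $0$ to $A_{t-1}$, we have a partition of $\C^N$ into locally closed sets. On $A_j$ use the $N$ coefficients of
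\[
f_j(x)=\zeta^{-2d_j}x(\zeta)^2\bmod\zeta^N.
\]
Write a nonzero $x\in A_j$ as $\zeta^\nu y$, with $y(0)\ne0$ and $\deg y<N-\nu$. Then $f_j(x)=\zeta^{2(\nu-d_j)}y^2\bmod\zeta^N$. Since $2(\nu-d_j)\le\nu<N$, this is nonzero, and it determines $\nu$ and $y^2\bmod\zeta^{N-\nu}$. These data determine $y$ up to sign, one coefficient at a time. To finish, compose the $f_j$ with homeomorphisms from $\C^N$ onto disjoint open balls.
\end{proof}

\subsection{Pieces That Are Not Locally Closed}

By Theorem \ref{trade}, two locally closed pieces require about $4N/3$ measurements in the worst case. The next result shows that ``locally closed'' cannot be dropped, or even replaced by ``semialgebraic''. The assignment of edges to vertices in its proof is the idea behind cuckoo hashing \cite{PR}.

\begin{proposition}\label{two}
For every finite $G$ there is a homogeneous separating map $\C^N\to\R^{2N+1}\subset\C^{N+1}$ that is Lipschitz on each of two invariant semialgebraic sets covering $\C^N$.
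\end{proposition}

\begin{proof}
Let $\Sigma$ be the unit sphere of $\C^N$. Let $f_1,f_2:\C^N\to\R^{2N}$ have as components invariant real polynomials of degree at most $(2N+1)|G|$. By interpolation and averaging over $G$, such polynomials can take arbitrary values on any $2N+1$ distinct orbits. Form a bipartite multigraph on two copies of $\R^{2N}$, with one edge from $f_1(x)$ to $f_2(x)$ for each orbit in $\Sigma$.

Fix a connected bipartite multigraph with $k\le2N+1$ edges and $v$ vertices. For $k$ given distinct orbits to form a copy of it, $(f_1,f_2)$ must satisfy $2N(2k-v)$ independent linear equations. The orbits depend on $k(2N-1)$ parameters. A count of semialgebraic dimensions shows that a generic pair $(f_1,f_2)$ has no such copy if
\[
2N(2k-v)>k(2N-1).
\]
This inequality holds for cycles, where $v=k$, and for trees with $2N+1$ edges. So for a generic pair, every component of the multigraph is a tree with at most $2N$ edges.

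Root each tree that has an edge at its lexicographically least vertex in the first copy of $\R^{2N}$. Assign each edge to its endpoint farther from the root. Let $\Sigma_i$ be the union of the orbits assigned to the $i$-th copy. No vertex receives two edges, so $f_i$ separates the orbits in $\Sigma_i$. The trees have bounded size, so $\Sigma_i$ is semialgebraic by the Tarski--Seidenberg theorem. Put $\Phi(0)=0$ and
\[
\Phi(x)=\|x\|\Big((-1)^i,\ f_i\Big(\frac x{\|x\|}\Big)\Big)\qquad\text{if }\frac x{\|x\|}\in\Sigma_i .
\]
The first coordinate determines $\|x\|$ and $i$, so $\Phi$ is separating. By \eqref{elem}, it is Lipschitz on the cone over each $\Sigma_i$.
\end{proof}

\end{document}
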